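# LiPZO: Optimally Preconditioned Zeroth-Order Optimization in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents LiPZO, a two-point zeroth-order method that attains the rate of full-matrix preconditioning while storing a constant number of vectors. Zhao, Ding, Fang and Lin obtained excess risk of order $d^2/T$ from perturbations $H^{-1/2}g$, which requires the exact $d\times d$ Hessian. LiPZO samples such perturbations from a Langevin recursion driven by loss values, and never forms a matrix. For least squares, its risk is arbitrarily close to $\sigma^2d(d+2)/(2T)$ after an explicit burn-in, up to an exponentially decaying term. For general smooth losses with gradient covariance $S$, its risk is at most $(\operatorname{tr}(H^{-1/2}SH^{-1/2})^{1/2})^2/(2T)+o(1/T)$, and no preconditioner gives a smaller constant. In contrast, a stored preconditioner needs $\Omega(d^2\log\kappa)$ bits to guarantee the rate $d^2/T$ at large condition number $\kappa$.

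## 1 Introduction

Zeroth-order methods are used to fine-tune large models because they need little memory [13]. Their accuracy, however, depends on the geometry of the loss even as the number of samples tends to infinity.

Zhao, Ding, Fang and Lin [21] quantified this for their method PaZO, which perturbs the parameters by $H^{-\alpha}g$ with $g$ standard Gaussian. They assume that the gradient covariance $S$ at the minimizer equals the Hessian $H$. For least squares with $T$ samples in total, the leading term of their Theorem 3.5 is $2D_\alpha/T$, where
$$D_\alpha=\operatorname{tr}(H^{2\alpha-1})\operatorname{tr}(H^{1-2\alpha}).$$
The choice $\alpha=1/2$ gives $D_\alpha=d^2$, whereas $D_0$ can be of order $\kappa d^2$. Their Theorem 3.8 gives the same order for general losses. It has an extra error term, governed by an assumed bound on the distance of the iterates from the minimizer.

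Both theorems take the exact Hessian as an input, and storing it costs $d^2$ numbers. The practical form of PaZO therefore keeps only a diagonal matrix, which can lose the entire gain (Section 3.4). This leaves three questions.

A. Can the rate $d^2/T$ be reached with no Hessian and with $O(d)$ memory?

B. For general losses, where $S\ne H$, can the best leading constant be reached with the same memory?

C. Could a compressed stored preconditioner do as well?

The starting observation is that an optimizer needs only *samples* from the preconditioned law. Moreover, each sampled direction can serve a long batch of measurements, so few directions are needed. The contributions are:

1. (Answer to Question A.) Theorem 3.4 gives a finite-sample bound for least squares with no Hessian, $O(d)$ memory and $O(d)$ arithmetic per sample. Its leading term is smaller than that of [21, Theorem 3.5].
2. (Answer to Question B.) Theorem 3.7 attains the optimal constant for general losses with the same resources. It assumes neither $S=H$ nor a bound on the iterates. When $S=H$, the risk is at most $d^2/(2T)+o(1/T)$.
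3. (Answer to Question C.) Proposition 3.9 shows that every storage format with $o(d^2)$ bits leaves the worst-case constant at order $\kappa d^2$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Let $\|v\|_A^2=v^\top Av$ and $\bar v=v/\|v\|$. For a random scalar or vector $X$, let $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $g,\xi$ denote standard Gaussian vectors, and $s$ denotes a uniform random sign.

## 2 Related Work

**Two-point zeroth-order optimization:** Duchi et al. [10] established minimax rates for convex losses. For least squares, Schmidt-Hieber and Koolen [15] proved a lower bound of order $\sigma^2d^2/T$. Their upper bound has logarithmic factors and a constant that depends on the smallest eigenvalue of the design covariance; see also [5]. Chen et al. [8] found the limit law of the averaged method for a fixed distribution of directions and studied how to choose that distribution. Their work and [21] are the closest to ours.

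**Curvature from function values:** Variable metric random pursuit [16] and the sampler of Balsubramani [4] build a matrix from curvature probes. Yu et al. [19] and Hong, Lee and Yu [11] obtain optimal Hessian-dependent rates when every value carries independent noise, using a full Hessian estimate. HiZOO [20] saves memory by keeping a diagonal matrix, and Chaubard et al. [7] by using a scalar curvature for each probe. We know of no earlier $O(d)$-memory method whose $1/T$ term is free of the condition number.

**Borrowed tools:** Langevin sampling with stochastic gradients is due to Welling and Teh [18]. Aifer et al. [2] invert a matrix through the stationary covariance of a linear Langevin equation, and Agarwal et al. [1] apply an inverse Hessian through stochastic products. We also use double sampling [3], importance resampling [14] with a weighted reservoir [6], an integral formula for the matrix geometric mean [12], and one-step estimation [17, Section 5.7].

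## 3 Theoretical Guarantees of LiPZO

### 3.1 Problem Setup

We minimize $f(\theta)=\mathbb E F(\theta;z)$ for $\theta\in\mathbb R^d$. At the minimizer $\theta^*$, put
$$H=\nabla^2f(\theta^*),\qquad S=\mathbb E\big[\nabla F(\theta^*;z)\nabla F(\theta^*;z)^\top\big].$$
Each fresh sample $z$ is used for a single measurement
$$Y(\theta,v)=\|v\|\,\frac{F(\theta+h\bar v;z)-F(\theta-h\bar v;z)}{2h},\qquad Y(\theta,0)=0. \tag{1}$$
An algorithm has *linear cost* if it stores a universal constant number of $d$-vectors and scalars, and performs $O(d)$ arithmetic operations and scalar random draws per sample.

For a perturbation covariance $P\succ0$, define
$$D(P)=\operatorname{tr}(PS)\operatorname{tr}(P^{-1}H^{-1}),\qquad \Gamma=\big(\operatorname{tr}(H^{-1/2}SH^{-1/2})^{1/2}\big)^2 .$$
When $S=H$, we have $D(H^{-2\alpha})=D_\alpha$ and $\Gamma=d^2$. For averaged zeroth-order SGD with $\mathcal N(0,P)$ perturbations, the limit law of $T$ times the excess risk has mean $D(P)/2+\operatorname{tr}(H^{-1}S)$. This follows from [8, Theorem 3.3] by a linear change of variables, and we use it only for comparison. For every $P$,
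$$\Gamma=\|S^{1/2}H^{-1/2}\|_*^2\le\|S^{1/2}P^{1/2}\|_F^2\,\|P^{-1/2}H^{-1/2}\|_F^2=D(P). \tag{2}$$

**Definition 3.1 (Langevin Perturbation).** *Let $\hat M:\mathbb R^d\to\mathbb R^d$ be a randomized map that uses fresh randomness at every call. The Langevin perturbation with step $\gamma$ and length $N$ is the vector $u_N$ given by*
$$u_0=0,\qquad u_{k+1}=u_k-\gamma\hat M(u_k)+\sqrt{2\gamma}\,\xi_k .$$

If $\hat M(u)=Mu$ exactly, with $0\prec\gamma M\preceq I$, we denote the iterates by $G_k$. They are centered Gaussian, and summing a geometric series gives
$$\mathbb E\,G_kG_k^\top=\big(I-(I-\gamma M)^{2k}\big)\big(M-\gamma M^2/2\big)^{-1}. \tag{3}$$
Products with $M$ thus yield vectors whose covariance is close to $M^{-1}$.

### 3.2 Case Study: Least Squares

Let $F(\theta;(x,y))=\frac12(y-\langle\theta,x\rangle)^2$, so that $H=\mathbb E xx^\top$. Write $\varepsilon=y-\langle\theta^*,x\rangle$.

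**Assumption 3.2 (Moments).** *There are known constants $K\ge1$, $\sigma\ge0$ and $\mu,\tau,\Delta>0$ such that, for all $v$,*
$$\mathbb E\langle x,v\rangle^4\le K\|v\|_H^4,\quad \mathbb E[\varepsilon^2xx^\top]\preceq\sigma^2H,\quad H\succeq\mu I,\quad \operatorname{tr}H\le\tau,\quad f(\theta_0)-f(\theta^*)\le\Delta .$$

The first condition follows from Assumption 3.4 of [21], whose normalization corresponds to $\sigma=1$. Put $\bar\kappa=\tau/\mu$ and $R=\sigma+\sqrt{2K\Delta}$. One sample gives the Hessian-vector estimate
$$\hat H(u)=\frac sR\,Y(\theta_0+sRu,\,g)\,g. \tag{4}$$
The *schedule* $(a,A,B,b_0)$ is the deterministic sequence of step sizes
$$\eta_j=\frac{ab_j}{Ab_j+B},\qquad b_{j+1}=(1-a\eta_j)b_j. \tag{5}$$

**Definition 3.3 (LiPZO, Least Squares Form).** *Given $T$, $\delta\in(0,1/100]$ and any $h>0$, set*
$$T_1=\lceil\delta T\rceil,\quad \gamma=\frac{\delta}{12K\tau d},\quad N=\Big\lceil\frac{\log(1/\delta)}{\gamma\mu}\Big\rceil,\quad n=\Big\lceil\frac{2N}\delta\Big\rceil,\quad J=\Big\lfloor\frac{T-T_1}{n+2N}\Big\rfloor,$$
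*and $A_0=(1+7\delta)(d+2)$.*

1. *Starting at $\theta_0$, take $T_1$ steps $\theta\leftarrow\theta-\eta_jY(\theta,g)g$ with schedule $\big(\mu,\ 2K\mu(d+2)\tau,\ 2(d+2)\tau\sigma^2,\ 2\Delta/\mu\big)$. Let $b'=\tau b_{T_1}$.*
2. *Repeat the following $J$ times, with schedule $\big(1-\delta,\ 2A_0,\ (1+\delta)A_0d\sigma^2/n,\ b'\big)$. Generate two Langevin perturbations $u,u'$ in parallel, with the same vectors $\xi_k$ but independent calls to $\hat H$. Let $\bar Y$ be the mean of $n$ measurements $Y(\theta,u)$, and update $\theta\leftarrow\theta-\eta_j\bar Yu'$.*

*Return the last iterate $\hat\theta$.*

The method measures along $u$ and moves along $u'$. This decouples the errors of the two recursions, so fourth moments of $x$ suffice.

**Theorem 3.4 (Convergence Rate on Least Squares).** *There is a universal constant $C$ with the following property. Under Assumption 3.2, if*
$$T\ge CKd^2\bar\kappa\,\delta^{-3}\log(1/\delta)\log(\bar\kappa/\delta),$$
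*then LiPZO has linear cost, uses at most $T$ samples, and satisfies*
$$\mathbb Ef(\hat\theta)-f(\theta^*)\le\Delta\exp\Big(-\frac{\delta T}{12Kd\bar\kappa}\Big)+(1+20\delta)\frac{\sigma^2d(d+2)}{2T}. \tag{6}$$

At $\sigma=1$, the second term is below the term $2d^2/T$ of [21] in every dimension. The ratio tends to $1/4$ for large $d$ and small $\delta$. The order $\sigma^2d^2/T$ is optimal by [15, Theorem 2].

To compare the other terms, suppose $\lambda_{\max}(H)=1$ and the bounds $\mu,\tau$ are exact. In [21], both the burn-in and the decay time of the initial error are of order $\kappa d\operatorname{tr}H^{-1}$. For fixed $K$ and $\delta$, our decay time is of order $\kappa d\operatorname{tr}H$, which is no larger. Our burn-in is of order $\kappa d^2\operatorname{tr}H$ up to logarithms, which can be smaller or larger than theirs.

### 3.3 General Functions

**Assumption 3.5 (Curvature).** *A set $\mathcal K$, either $\mathbb R^d$ or a closed ball, is known and contains $\theta_0$ and $\theta^*$. The function $f$ is $C^2$, with $\nabla f(\theta^*)=0$ and $\nabla^2f\succeq\mu I$ on $\mathcal K$ for some $\mu>0$. For all $\theta$, $\|\nabla^2f(\theta)-H\|\le\rho\|\theta-\theta^*\|$.*

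**Assumption 3.6 (Gradient Moments).** *Each $F(\cdot;z)$ is $C^1$, $\|\nabla F(\theta^*;z)\|_{L^4}\le L$, and $\|\nabla F(\theta;z)-\nabla F(\theta';z)\|_{L^4}\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.*

The individual losses need not be convex, $f$ need not be convex outside $\mathcal K$, and $S$ may be singular.

**Theorem 3.7 (Convergence Rate on General Functions).** *Under Assumptions 3.5 and 3.6, there are $C$ and $T_0$, depending only on $d,\mu,L,\rho$ and $\|\theta_0-\theta^*\|$, with the following property. For $T\ge T_0$, the algorithm of Section 4 has linear cost, uses at most $T$ samples, and satisfies*
$$\mathbb Ef(\hat\theta)-f(\theta^*)\le\frac{\Gamma}{2T}+\frac{C}{T^{61/60}}. \tag{7}$$
*Its only inputs are $T$, $\theta_0$ and $\mathcal K$.*

By (2), this is at least as good as every fixed preconditioner, including one chosen with full knowledge of $H$ and $S$. The choice of [21] gives $D(H^{-1})=d\operatorname{tr}(H^{-1}S)$, which equals $d\,\Gamma$ when $S$ has rank one.

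**Remark 3.8 (Optimality).** A standard Gaussian design calculation shows that $\Gamma/2$ cannot be lowered by algorithms that observe one loss difference per sample, whatever their memory. Fix $H,S\succ0$ and take $F(\theta;z)=\frac12\theta^\top H\theta-\langle\theta,z\rangle$ with $z\sim\mathcal N(H\theta^*,S)$. Give $H\theta^*$ the prior $\mathcal N(0,H)$.

A loss difference reveals one functional $\langle v_t,z_t\rangle$. For any adaptive choice of $v_t\neq0$, the posterior precision is $\Lambda=H^{-1}+\sum_tv_tv_t^\top/\|v_t\|_S^2$. Applying (2) to $\Lambda$, the Bayes risk is at least
$$\tfrac12\mathbb E\operatorname{tr}(H^{-1}\Lambda^{-1})\ge\frac{\Gamma}{2\,(T+\operatorname{tr}(H^{-1}S))}.$$

### 3.4 Limits of Stored Preconditioners

Let $S=H$ be block diagonal, with $2\times2$ blocks that have eigenvalues $1,\kappa$ and eigenvectors $(1,\pm1)$. Every diagonal $P$ then satisfies
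$$D(P)=\frac{(1+\kappa)^2}{4\kappa}\operatorname{tr}P\operatorname{tr}P^{-1}\ge\frac{\kappa d^2}4 .$$
Other compressed formats fail as well.

**Proposition 3.9 (Storage Lower Bound).** *There is a universal $c>0$ with the following property. Let $d\ge3$ and $\kappa\ge1$, and let $\mathcal P$ be a set of at most $2^b$ positive definite matrices. Then some $H$ with condition number at most $\kappa$ satisfies, for $S=H$,*
$$\min_{P\in\mathcal P}D(P)\ge c\,\kappa d^2\,2^{-100b/d^2}.$$

For large $\kappa$, guaranteeing $D(P)=O(d^2)$ therefore takes $b=\Omega(d^2\log\kappa)$ bits. The vectors $u,u'$ that replace the preconditioner in Definition 3.3 can be held in $O(d\log(Kd\bar\kappa/\delta))$ expected bits (Remark A.1).

## 4 Algorithm for General Functions

When $S\succ0$, equality holds in (2) for the geometric mean $P$ of $S^{-1}$ and $H^{-1}$. This matrix is an average of the matrices $(tS+(1-t)H)^{-1}$, so Definition 3.1 can produce vectors with covariance $P$. It also satisfies $PSP=H^{-1}$, so a Newton step splits into three matrix-vector products. Set
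$$\delta=T^{-1/60},\quad h=\delta^{60},\quad \eta=\delta^{58},\quad r=\delta^7,\quad\gamma=r^4,$$
$$N=\lceil\delta^{-31}\rceil,\quad J=\lceil r^{-2}\rceil,\quad n=\lfloor(1-7\delta)T/J\rfloor .$$

**Step I. Warm Start.** From $\theta_0$, take $\lceil\delta T\rceil$ projected steps $\theta\leftarrow\Pi_{\mathcal K}(\theta-\eta Y(\theta,g)g)$. Call the result $\theta_1$.

**Step II. Define Two Products.** For $u\ne0$, let
$$\hat H(u)=\frac{s\|u\|}{r}\,Y(\theta_1+sr\bar u,\,g)\,g,\qquad \hat S(u)=\delta^2u+\frac{\|u\|}2\,Y(\theta_1,\,\bar u+g)^2\,g .$$
Both maps vanish at $u=0$. Each call uses one sample.

**Step III. Draw a Direction.** A *candidate* is generated as follows.

1. Draw $\phi$ uniformly from $[0,\pi/2]$ and put $t=\sin^2\phi$.
2. Let $u$ be the Langevin perturbation for $\hat M=t\hat S+(1-t)\hat H$. Replace $u$ by $0$ if $\|u\|^2>1/r$.
3. Give it the weight $\hat q$, equal to $\delta^2\|u\|^2$ plus the mean of $J$ values $Y(\theta_1,u)^2$.

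To draw one *direction*, generate $J$ independent candidates and select the $i$-th with probability proportional to $\hat q_i$. Output it multiplied by $\sqrt{q_{\rm av}/\hat q_i}$, where $q_{\rm av}$ is the mean weight. If all weights vanish, output $0$.

Only one candidate has to be kept: the $i$-th replaces it with probability $\hat q_i/(\hat q_1+\dots+\hat q_i)$.

**Step IV. Update the Parameters.** Draw independent directions $U_1,\dots,U_{2J}$ one at a time, discarding each after use. For $j\le J$, let $\bar Y_j$ be the mean of $n$ measurements $Y(\theta_1,U_j)$. Compute in turn
$$v_1=\frac1J\sum_{j\le J}\bar Y_jU_j,\qquad v_2=\text{the mean of $J$ calls }\hat S(v_1),\qquad v_3=\frac1J\sum_{j>J}\langle U_j,v_2\rangle U_j .$$
Return $\hat\theta=\theta_1-v_3$ if $\|v_3\|\le\delta$, and $\hat\theta=\theta_1$ otherwise.

All sums are accumulated in place, so the cost is linear. The number of samples is at most
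$$\lceil\delta T\rceil+2J^2(2N+J)+J+Jn\le(5+o(1))\delta T+(1-7\delta)T,$$
which is below $T$ for large $T$.

## 5 Conclusion

The statistical benefit of full-matrix preconditioning in zeroth-order optimization requires neither a Hessian oracle nor quadratic memory. Sampled perturbations give the rate $d^2/T$ for least squares and the optimal leading constant for general losses.

The burn-in of Theorem 3.4 is not claimed to be optimal. Theorem 3.7 is asymptotic, with a very large threshold and an exponent that has not been optimized. Its strong convexity and fourth-moment hypotheses replace those of [21] and are not implied by them. We make no claim about empirical performance on language models.

## References

[1] N. Agarwal, B. Bullins, E. Hazan. "Second-order stochastic optimization for machine learning in linear time". *JMLR* (2017).

[2] M. Aifer et al. "Thermodynamic linear algebra". arXiv:2308.05660.

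[3] L. Baird. "Residual algorithms: reinforcement learning with function approximation". *ICML* (1995).

[4] A. Balsubramani. "Exact information accounting for SGD methods". arXiv:2610.00446.

[5] T. Bos, J. Schmidt-Hieber. "Convergence guarantees for forward gradient descent in the linear regression model". arXiv:2309.15001.

[6] M. T. Chao. "A general purpose unequal probability sampling plan". *Biometrika* (1982).

[7] F. Chaubard, M. J. Kochenderfer, C. Ré. "Probe-space preconditioning for fast and stable zero-order training". arXiv:2609.38095.

[8] X. Chen, Z. Lai, H. Li, Y. Zhang. "Online statistical inference for stochastic optimization via Kiefer-Wolfowitz methods". arXiv:2102.03389.

[9] K. Davidson, S. Szarek. "Local operator theory, random matrices and Banach spaces". *Handbook of the Geometry of Banach Spaces* I (2001).

[10] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. "Optimal rates for zero-order convex optimization: the power of two function evaluations". *IEEE Trans. Inf. Theory* (2015).

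[11] M. Hong, J. D. Lee, Q. Yu. "Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity". arXiv:2612.07429.

[12] B. Iannazzo. "The geometric mean of two matrices from a computational viewpoint". *Numer. Linear Algebra Appl.* (2016).

[13] S. Malladi et al. "Fine-tuning language models with just forward passes". *NeurIPS* (2023).

[14] D. B. Rubin. "Using the SIR algorithm to simulate posterior distributions". *Bayesian Statistics 3* (1988).

[15] J. Schmidt-Hieber, W. M. Koolen. "Hebbian learning inspired estimation of the linear regression parameters from queries". arXiv:2311.03483.

[16] S. Stich, C. Müller, B. Gärtner. "Variable metric random pursuit". *Math. Program.* (2016).

[17] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press (1998).

[18] M. Welling, Y. W. Teh. "Bayesian learning via stochastic gradient Langevin dynamics". *ICML* (2011).

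[19] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. D. Lee. "Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms". *NeurIPS* (2023).

[20] Y. Zhao et al. "Second-order fine-tuning without pain for LLMs: a Hessian informed zeroth-order optimizer". arXiv:2402.15173.

[21] H. Zhao, S. Ding, C. Fang, Z. Lin. "PaZO: preconditioned accelerated zeroth-order optimization for fine-tuning LLMs". *NeurIPS* (2025).

## A Proof of Theorem 3.4

The resource bounds are immediate from Definition 3.3. For the risk, we first bound the moments of the pair $(u,u')$ and then analyze the two phases. Write $e=\theta-\theta^*$, so that $f(\theta)-f(\theta^*)=\frac12\|e\|_H^2$.

Central differences are exact on quadratics, so $Y(\theta,v)=\langle x,v\rangle(\langle x,e\rangle-\varepsilon)$. Since $\mathbb E[\varepsilon x]=0$, Assumption 3.2 and Cauchy–Schwarz give
$$\mathbb EY(\theta,v)=\langle v,He\rangle,\qquad \|Y(\theta,v)\|_{L^2}\le\|v\|_H\big(\sigma+\sqrt K\|e\|_H\big). \tag{8}$$

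**Step I. The perturbation pair.** We prove that $\mathbb E[u'u^\top]$ is symmetric and that
$$\mathbb E[u'u^\top]\succeq(1-\delta)H^{-1},\qquad \mathbb E\big[\|u'\|_H^2\,uu^\top\big]\preceq A_0H^{-1}. \tag{9}$$

For a fixed vector $v$, (4) reads
$$\hat H(v)=\Big(\langle x,v\rangle+\frac sR\big(\langle x,\theta_0\rangle-y\big)\Big)\langle x,g\rangle\, g .$$
Hence $\mathbb E\hat H(v)=Hv$. We have $\mathbb E_g[\langle x,g\rangle^2gg^\top]\preceq3\|x\|^2I$. Summing over coordinates, Assumption 3.2 and (8) give
$$\mathbb E\|x\|^2\langle x,v\rangle^2\le K\tau\|v\|_H^2,\qquad \mathbb E\|x\|^2(\langle x,\theta_0\rangle-y)^2\le\tau R^2 .$$
The cross term vanishes on averaging over $s$. With $\beta=3K\tau$, it follows that
$$\mathbb E\,\hat H(v)\hat H(v)^\top\preceq\beta\,(1+\|v\|_H^2)\,I. \tag{10}$$

Let $G_k$ be the exact recursion for $M=H$, driven by the same sequence $\xi=(\xi_k)$. Since $\gamma H\preceq\delta I$ and $(1-\gamma\mu)^{2N}\le\delta$, (3) gives
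$$\mathbb EG_kG_k^\top\preceq(1+\delta)H^{-1}\ \text{ for all }k,\qquad \mathbb EG_NG_N^\top\succeq(1-\delta)H^{-1}.$$
As $\sqrt3(1+\delta)\le2$, we obtain
$$\big\|\langle G_k,v\rangle^2\big\|_{L^2}\le2\|v\|_{H^{-1}}^2,\qquad\big\|\,\|G_k\|_H^2\big\|_{L^2}\le2d. \tag{11}$$

The error $w_k=u_k-G_k$ satisfies
$$w_{k+1}=(I-\gamma H)w_k-\gamma\big(\hat H(u_k)-Hu_k\big).$$
Conditionally on $\xi$, the last terms are martingale differences, so $\mathbb E[w_k\mid\xi]=0$. Put
$$W_k=\mathbb E[w_kw_k^\top\mid\xi],\qquad Z_k=1+\|G_k\|_H^2+\operatorname{tr}(HW_k).$$
By (10),
$$v^\top W_kv\le\gamma^2\beta\sum_{i<k}Z_i\,\|(I-\gamma H)^{k-1-i}v\|^2 .$$

Suppose $\|Z_i\|_{L^2}\le4d$ for all $i<k$. We have $\gamma\sum_{j\ge0}(I-\gamma H)^{2j}\preceq H^{-1}$ and $4d\gamma\beta=\delta$. Minkowski's inequality therefore gives
$$\|v^\top W_kv\|_{L^2}\le\delta\|v\|_{H^{-1}}^2,\qquad\|\operatorname{tr}(HW_k)\|_{L^2}\le\delta d. \tag{12}$$
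Then $\|Z_k\|_{L^2}\le1+2d+\delta d\le4d$. By induction, (12) holds for all $k$.

Given $\xi$, the vectors $u$ and $u'$ are independent, with mean $G_N$ and covariance $W_N$. Thus $\mathbb E[u'u^\top]=\mathbb EG_NG_N^\top$, which proves the first part of (9). Moreover,
$$\begin{aligned}\mathbb E\|u'\|_H^2\langle u,v\rangle^2&=\mathbb E\Big[\big(\|G_N\|_H^2+\operatorname{tr}(HW_N)\big)\big(\langle G_N,v\rangle^2+v^\top W_Nv\big)\Big]\\&\le\big[(1+\delta)^2(d+2)+4\delta d+\delta^2d\big]\|v\|_{H^{-1}}^2\le A_0\|v\|_{H^{-1}}^2 .\end{aligned}$$
Here the purely Gaussian product is bounded by the Gaussian fourth-moment formula. The other three products are bounded by Cauchy–Schwarz, (11) and (12). This proves (9).

**Step II. The first phase.** By (8) and $\mathbb E\|g\|^2\|g\|_H^2\le(d+2)\tau$, one step from $e$ to $e_+$ satisfies
$$\mathbb E[\|e_+\|^2\mid e]\le\|e\|^2-\big(2\eta_j-2K(d+2)\tau\eta_j^2\big)\|e\|_H^2+2(d+2)\tau\sigma^2\eta_j^2 .$$
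The factor in parentheses is nonnegative, because $\eta_j\le a/A=1/(2K(d+2)\tau)$. We may therefore replace $\|e\|_H^2$ by $\mu\|e\|^2$ and apply Lemma D.1 with $\lambda=1/2$. Since $H\preceq\tau I$, at the end of the phase
$$\mathbb E\|e\|_H^2\le b'\le2\bar\kappa\Delta\exp\Big(-\frac{\delta T}{12Kd\bar\kappa}\Big)+\frac{4(d+2)\bar\kappa^2\sigma^2}{\delta T}. \tag{13}$$

**Step III. The second phase.** Each pair $(u,u')$ is independent of the current iterate. By (8),
$$\mathbb E[\bar Y^2\mid e,u,u']\le\langle u,He\rangle^2+\frac{\|u\|_H^2}{n}\Big((1+\delta)\sigma^2+\frac{2K}\delta\|e\|_H^2\Big).$$
Inequality (9) implies $\mathbb E\|u'\|_H^2\|u\|_H^2\le A_0d$, and $n\ge2Kd/\delta$. Consequently
$$\mathbb E[\|e_+\|_H^2\mid e]\le\big(1-2(1-\delta)\eta_j+2A_0\eta_j^2\big)\|e\|_H^2+\frac{(1+\delta)A_0d\sigma^2}{n}\eta_j^2 .$$
Lemma D.1 with $\lambda=\delta$ gives
$$\mathbb E\|\hat\theta-\theta^*\|_H^2\le b'\exp\Big(-\frac{\delta(1-\delta)^2J}{2A_0}\Big)+\frac{(1+\delta)A_0d\sigma^2}{(1-\delta)^3nJ}. \tag{14}$$

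Now $n+2N=O(Kd\bar\kappa\delta^{-2}\log(1/\delta))$. For a large enough universal $C$, the hypothesis on $T$ thus has two consequences. The exponential in (14) is at most $\delta^2/\bar\kappa^2$. Also $n+1\le\delta T$, so that
$$nJ\ge\frac{T-T_1}{1+\delta}-n\ge(1-3\delta)T .$$
For $\delta\le1/100$, the second term of (14) is then at most $(1+16\delta)\sigma^2d(d+2)/T$. By (13), the first is at most $2\Delta e^{-\delta T/(12Kd\bar\kappa)}+4\delta(d+2)\sigma^2/T$. Adding these bounds and dividing by two proves (6). ∎

**Remark A.1 (Finite precision).** After each Langevin step, round every coordinate independently and without bias to a grid of mesh $\gamma\sqrt\beta$. This adds martingale noise with covariance at most $\gamma^2\beta I/4$. It changes the constant $1$ in $Z_k$ to $5/4$, and the induction still holds. Each coordinate has second moment at most $2/\mu$, so its expected length is $O(\log(Kd\bar\kappa/\delta))$ bits.

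## B Proof of Theorem 3.7

Throughout, $T$ is large and $C$ depends only on the quantities listed in the theorem. Assumption 3.6 gives $\nabla f=\mathbb E\nabla F$ and $\|\nabla^2f\|\le L$. Writing (1) as an integral of the gradient gives
$$\|Y(\theta,v)-\langle\nabla F(\theta;z),v\rangle\|_{L^4}\le Lh\|v\|. \tag{15}$$

Define
$$S_\delta=S+\delta^2I,\quad Q=H^{-1/2}S_\delta H^{-1/2},\quad P=H^{-1/2}Q^{-1/2}H^{-1/2},\quad m=\operatorname{tr}Q^{1/2}.$$
Direct multiplication and Weyl's inequality give
$$PS_\delta P=H^{-1},\quad S_\delta PHPS_\delta=S_\delta,\quad \operatorname{tr}(PS_\delta)=m\le\sqrt\Gamma+C\delta,\quad\|P\|\le C/\delta. \tag{16}$$
Let $M_t=tS_\delta+(1-t)H$, so that $\delta^2I\preceq M_t\preceq CI$. For $\lambda>0$,
$$\frac2\pi\int_0^{\pi/2}\frac{d\phi}{\lambda\sin^2\phi+\cos^2\phi}=\lambda^{-1/2}.$$
Applying this to the eigenvalues of $Q$ shows that $\mathbb E_tM_t^{-1}=P$.

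**Step I. The warm start.** For $\theta\in\mathcal K$, let $e=\theta-\theta^*$ and $X=Y(\theta,g)g$. By (15), $\|\mathbb EX-\nabla f(\theta)\|\le Ch$ and $\|X\|_{L^4}\le C(1+\|e\|)$. Projection does not increase the distance to $\theta^*$, so
$$\|e_+\|^4\le\|e\|^4-4\eta\|e\|^2\langle e,X\rangle+8\eta^2\|e\|^2\|X\|^2+3\eta^4\|X\|^4 .$$
Strong convexity on $\mathcal K$, Young's inequality and $h\le\eta$ yield
$$\begin{aligned}\mathbb E[\|e_+\|^4\mid e]&\le(1-4\mu\eta+C\eta^2)\|e\|^4+C\eta h\|e\|^3+C\eta^2\|e\|^2+C\eta^4\\&\le(1-\mu\eta)\|e\|^4+C\eta^3 .\end{aligned}$$
From now on, $e=\theta_1-\theta^*$. Since $\eta\delta T=1/\delta$,
$$\mathbb E\|e\|^4\le C\exp(-\mu/\delta)+C\eta^2\le C\eta^2. \tag{17}$$

In Steps II–IV we condition on $\theta_1$ and suppose that $\|e\|\le r$.

**Step II. One candidate.** By (15) and Assumption 3.6,
$$\big|\mathbb EY(\theta_1,v)^2-\|v\|_S^2\big|\le Cr\|v\|^2,\qquad\mathbb EY(\theta_1,v)^4\le C\|v\|^4. \tag{18}$$
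Since $\mathbb E[\|\bar v+g\|_S^2\,g]=2S\bar v$, it follows that
$$\|\mathbb E\hat S(v)-S_\delta v\|\le Cr\|v\|,\qquad\mathbb E\|\hat S(v)\|^2\le C\|v\|^2. \tag{19}$$
The mean of $\hat H(v)$ is within $Ch\|v\|/r$ of $\|v\|\big(\nabla f(\theta_1+r\bar v)-\nabla f(\theta_1-r\bar v)\big)/(2r)$. By Assumption 3.5 and $h\le r^2$,
$$\|\mathbb E\hat H(v)-Hv\|\le Cr\|v\|,\qquad\mathbb E\|\hat H(v)\|^2\le Cr^{-2}\|v\|^2. \tag{20}$$

Fix $t$. Let $G_k$ be the exact recursion for $M_t$ with the same $\xi_k$, and put $w_k=u_k-G_k$. By (3), $\|G_k\|_{L^4}\le C/\delta$. Split $\hat M(u_k)$ into its conditional mean and its noise, and use (19) and (20):
$$\begin{aligned}\mathbb E\|w_{k+1}\|^2&\le\mathbb E\big((1-\gamma\delta^2)\|w_k\|+C\gamma r\|u_k\|\big)^2+C\gamma^2r^{-2}\mathbb E\|u_k\|^2\\&\le(1-\gamma\delta^2)\mathbb E\|w_k\|^2+C\gamma r^2\delta^{-2}\big(\mathbb E\|w_k\|^2+\delta^{-2}\big).\end{aligned}$$
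The second line uses convexity of the square and $\gamma=r^4$. Since $r^2\delta^{-2}=\delta^{12}$, induction gives $\mathbb E\|w_k\|^2\le C\delta^8$. Hence
$$\|\mathbb Eu_Nu_N^\top-\mathbb EG_NG_N^\top\|\le C\delta^3 .$$
By (3) and $\gamma\delta^2N\ge1/\delta$, we also have $\|\mathbb EG_NG_N^\top-M_t^{-1}\|\le C\delta^3$.

For the truncation, distinguishing whether $\|w_N\|\ge\|G_N\|$ gives
$$\|u_N\|^2\,\mathbf 1\{\|u_N\|^2>1/r\}\le4\|w_N\|^2+16r\|G_N\|^4 .$$
The right side has expectation at most $C\delta^3$. After averaging over $t$, a candidate $u$ therefore satisfies
$$\|\mathbb Euu^\top-P\|\le C\delta^3,\qquad\mathbb E\|u\|^2\le C/\delta,\qquad\|u\|^2\le1/r. \tag{21}$$

**Step III. One direction.** Let $q=\|u\|_{S_\delta}^2$, and interpret $0/0$ as $0$. We have $\hat q\ge\delta^2\|u\|^2$. By (18) and $J\ge r^{-2}$, also $\mathbb E[(\hat q-q)^2\mid u]\le Cr^2\|u\|^4$. Combining (16), (21) and the identity
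$$\frac{q^2}{\hat q}=q+(q-\hat q)+\frac{(q-\hat q)^2}{\hat q},$$
we obtain
$$\mathbb E\hat q\le m+C\delta^3,\qquad\mathbb E[q^2/\hat q]\le m+C\delta^3,\qquad\mathbb Eq^2\le\frac{C}{r\delta}.$$

Let $U$ be the direction drawn from candidates $u^{(1)},\dots,u^{(J)}$. Averaging over the selection alone gives
$$\mathbb E_{\rm sel}\,UU^\top=\frac1J\sum_iu^{(i)}u^{(i)\top},\qquad\mathbb E_{\rm sel}\|U\|_{S_\delta}^4=\frac1{J^2}\sum_{i,l}\hat q_l\,\frac{q_i^2}{\hat q_i}.$$
The candidates are independent, so
$$\|\mathbb EUU^\top-P\|\le C\delta^3,\qquad\mathbb E\|U\|_{S_\delta}^4\le\mathbb E\hat q\;\mathbb E\frac{q^2}{\hat q}+\frac{\mathbb Eq^2}J\le m^2+C\delta^3. \tag{22}$$
In particular, $\mathbb E\|U\|^4\le C\delta^{-4}$. The mean $\hat P$ of $J$ independent copies of $UU^\top$ thus satisfies
$$\mathbb E\|\hat P-P\|^2\le C\delta^6+C\delta^{-4}/J\le C\delta^6. \tag{23}$$

**Step IV. The update.** Put $\omega=\|e\|+\sqrt\eta$ and
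$$\zeta=\frac1J\sum_{j\le J}\big(\bar Y_j-\mathbb E[\bar Y_j\mid U_j]\big)U_j .$$
By (18) and $Cr\le\delta^2$, we have $\operatorname{Var}(\bar Y_j\mid U_j)\le\|U_j\|_{S_\delta}^2/n$. Using (16), (22) and $Jn\ge(1-8\delta)T$,
$$\mathbb E\|PS_\delta\zeta\|_H^2=\mathbb E\|\zeta\|_{S_\delta}^2\le\frac{\mathbb E\|U\|_{S_\delta}^4}{Jn}\le\frac{\Gamma+C\delta}T. \tag{24}$$
Since $\eta=\delta^{-2}/T$, this also gives $\|\zeta\|_{L^2}\le C\sqrt\eta$.

By (15), $v_1-\zeta$ is within $Ch\delta^{-2}$ of $\hat P\nabla f(\theta_1)$ in $L^2$. Also $\|\nabla f(\theta_1)-He\|\le Cr\|e\|$. Hence (16) and (23) give
$$\|v_1-PHe-\zeta\|_{L^2}\le C\delta^3\omega,\qquad\|v_1\|_{L^2}\le C\omega/\delta .$$
Next, (19) gives $\|v_2-S_\delta v_1\|_{L^2}\le Cr\|v_1\|_{L^2}\le C\delta^6\omega$. The last $J$ directions are independent of $v_2$, so (23) gives $\|v_3-Pv_2\|_{L^2}\le C\delta^2\omega$. As $PS_\delta PH=I$ and $\|P\|\le C/\delta$, these three estimates combine to
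$$\|v_3-e-PS_\delta\zeta\|_{L^2}\le C\delta^2\omega .$$
By (24) and the inequality $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$,
$$\mathbb E\big[\|e-v_3\|_H^2\mid\theta_1\big]\le\frac{\Gamma+C\delta}T+C\delta^3\omega^2. \tag{25}$$

**Step V. Conclusion.** Suppose $\|e\|\le r$. If $\|v_3\|>\delta$, then
$$\|e-v_3\|_H^2\ge\mu(\delta-r)^2\ge Lr^2\ge\|e\|_H^2 .$$
So $\|\hat\theta-\theta^*\|_H\le\|e-v_3\|_H$, whether or not the update is accepted. Also $\|\hat\theta-\theta^*\|\le2\delta$, and Taylor's formula gives
$$f(\hat\theta)-f(\theta^*)\le\tfrac12(1+C\delta)\|e-v_3\|_H^2 .$$
By (17), $\mathbb E\omega^2\le C\delta^{-2}/T$. By (25), the event $\|e\|\le r$ therefore contributes at most $(\Gamma+C\delta)/(2T)$ to the risk.

If $\|e\|>r$, then $f(\hat\theta)-f(\theta^*)\le\frac L2(\|e\|+\delta)^2\le2L\|e\|^4/r^4$. By (17), this event contributes at most $C\eta^2/r^4=C\delta^{88}\le C\delta/T$. Since $\delta/T=T^{-61/60}$, (7) follows. ∎

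## C Proof of Proposition 3.9

If $\kappa<256$, the claim follows from $D(P)\ge d^2$. Otherwise put $\epsilon=16/\sqrt\kappa\le1$, $p=\lfloor d/3\rfloor$ and $k=d-p$. Then $2p\le k\le4p$ and $p\ge d/5$. For $W\in\mathbb R^{p\times k}$, let
$$L_W=\begin{pmatrix}I_k&0\\W&\epsilon I_p\end{pmatrix},\qquad H=L_WL_W^\top .$$
If $\|W\|\le3$, then $\|L_W\|\le4$ and $\|L_W^{-1}\|\le4/\epsilon$, so $H$ has condition number at most $\kappa$.

**Step I. A good preconditioner locates $W$.** Take a block Cholesky factorization
$$P^{-1}=L_PL_P^\top,\qquad L_P=\begin{pmatrix}A&0\\W_PA&B\end{pmatrix},$$
and let $X=L_P^{-1}L_W$. The lower left block of $X$ is $B^{-1}(W-W_P)$, and the lower right block of $X^{-1}$ is $B/\epsilon$. Therefore
$$D(P)=\|X\|_F^2\|X^{-1}\|_F^2\ge\frac{\|B^{-1}(W-W_P)\|_F^2\|B\|_F^2}{\epsilon^2}\ge\frac{\|W-W_P\|_*^2}{\epsilon^2}. \tag{26}$$

**Step II. A random $W$ is far from every $W_P$.** Give $W$ independent $\mathcal N(0,1/k)$ entries and fix $P$. Let $\ell_i$ be the distance from row $i$ of $W-W_P$ to the span of the earlier rows. Gram–Schmidt factorization gives $\|W-W_P\|_*\ge\sum_i\ell_i$.

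Given the earlier rows, $\ell_i$ is at least the norm of a $p$-dimensional Gaussian vector with covariance $I/k$. That vector has density at most $(k/2\pi)^{p/2}$, and the unit ball has volume at most $(2\pi\mathrm e/p)^{p/2}$. For $0<\nu\le1/28$, the conditional probability of $\ell_i\le2\nu$ is thus at most $(7\nu)^p$.

If $\sum_i\ell_i\le\nu p$, then at least half of the $\ell_i$ are at most $2\nu$. Hence
$$\Pr\big(\|W-W_P\|_*\le\nu p\big)\le2^p(7\nu)^{p^2/2}\le(28\nu)^{p^2/2}.$$
For $\nu=2^{-2(b+1)/p^2}/28$, the union of these events over $\mathcal P$ has probability at most $1/2$.

The Gaussian norm bound $\Pr(\sqrt k\|W\|>\sqrt p+\sqrt k+t)\le\mathrm e^{-t^2/2}$ [9, Theorem II.13] gives $\Pr(\|W\|>3)\le\mathrm e^{-k/2}<1/2$. Some $W$ therefore avoids all these events. For this $W$, (26) gives
$$D(P)\ge\frac{\nu^2p^2\kappa}{256}\ge c\,\kappa d^2\,2^{-100b/d^2}\qquad\text{for every }P\in\mathcal P.\qquad∎$$

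## D Auxiliary Lemma

**Lemma D.1.** *Let $a>0$, $A>a^2$, $B\ge0$ and $b_0>0$, and define $\eta_j,b_j$ by (5). Suppose that $r_0\le b_0$ and*
$$r_{j+1}\le(1-2a\eta_j+A\eta_j^2)r_j+B\eta_j^2 .$$
*Then for all $J\ge1$ and $\lambda\in(0,1)$,*
$$r_J\le b_J\le b_0\exp\Big(-\frac{\lambda a^2J}{A}\Big)+\frac{B}{(1-\lambda)a^2J}.$$

*Proof.* The coefficient of $r_j$ is positive because $A>a^2$. Substituting $b_j$ for $r_j$ on the right side gives exactly $b_{j+1}$. Hence $r_j\le b_j$ by induction. Since $0<a\eta_j<1$,
$$\frac B{b_{j+1}}-\frac B{b_j}+A\log\frac{b_j}{b_{j+1}}\ge a\eta_j\Big(\frac B{b_j}+A\Big)=a^2 .$$
Summing over $j$ gives $B/b_J+A\log(b_0/b_J)\ge a^2J$. So either $A\log(b_0/b_J)\ge\lambda a^2J$ or $B/b_J\ge(1-\lambda)a^2J$, and each case implies the claim. ∎
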